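\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The Cheeger constant of parallel bodies in every dimension]{The monotonicity of the Cheeger constant for parallel bodies in every dimension: the optimal order of the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\alpha_n$ be the largest exponent such that $t\mapsto|\Om_t|^{\alpha_n}h(\Om_t)$ is nonincreasing for every convex body $\Om\subset\R^n$, where $h$ is the Cheeger constant and $(\Om_t)$ are the inner and outer parallel bodies of $\Om$. Ftouhi proved that $\alpha_2=1/2$ and conjectured that $\alpha_n=1/n$. We establish the monotonicity in every dimension with an exponent of optimal order, namely $\frac12n^{-5/3}\le\alpha_n\le40\,n^{-5/3}$, and we disprove the conjecture in each dimension $n\ge3$. We then identify $\alpha_n$ as the best constant in a lower bound for the contact surface of Cheeger sets. For the first Dirichlet eigenvalue the optimal exponent has the same order, and the corresponding conjecture fails for all $n\ge2$.
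\end{abstract}

\maketitle

\section{Introduction}

Let $\K^n$, $n\ge2$, be the class of compact convex subsets of $\R^n$ with nonempty interior. The \emph{Cheeger constant} of $\Om\in\K^n$ is
$$h(\Om):=\inf\left\{\frac{P(E)}{|E|}\ \Big|\ E\subset\Om,\ |E|>0\right\},$$
where $P$ is the perimeter and $|\cdot|$ the volume. Exactly one set $C^\Om$, the \emph{Cheeger set} of $\Om$, attains the infimum \cite{AC}. In the plane it is described explicitly by Kawohl and Lachand-Robert \cite{KL}. For $n\ge3$, descriptions are available for special shapes, such as certain bodies of revolution \cite{BP}. See \cite{Pa} for a survey.

Write $B$ for the closed unit ball and $r(\Om)$ for the inradius. The \emph{parallel bodies} of $\Om$ are
$$\Om_t:=\begin{cases}\{x\ |\ x+|t|B\subset\Om\}&\text{if }-r(\Om)<t<0,\\ \Om\oplus tB&\text{if }t\ge0,\end{cases}$$
where $\oplus$ is the Minkowski sum. Several scale-invariant quantities are nonincreasing in $t$, in all dimensions. This was shown for $|\Om_t|/r(\Om_t)^n$ by Matheron \cite{Ma}, for $P(\Om_t)/r(\Om_t)^{n-1}$ by Larson \cite{La}, and for the isoperimetric quotient by Richter and Saor\'in G\'omez \cite{RS}.

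Ftouhi \cite[Theorem 1.2]{Ft} proved that $t\mapsto\sqrt{|\Om_t|}\,h(\Om_t)$ is nonincreasing for planar convex bodies. He conjectured \cite[Conjecture 1]{Ft} that the same holds in $\R^n$ for
$$F(\Om_t):=|\Om_t|^{1/n}h(\Om_t).$$
Fattah, Ftouhi and Saracco \cite{FFS} recently extended the planar theorem to the whole isoperimetric profile. Both proofs use the structure of planar minimizers, and \cite{FFS} leaves the case $n\ge3$ open.

The exponents $\alpha\ge0$ for which $t\mapsto|\Om_t|^\alpha h(\Om_t)$ is nonincreasing for all $\Om\in\K^n$ form a closed interval $[0,\alpha_n]$, and balls show that $\alpha_n\le1/n$. Thus Ftouhi's theorem reads $\alpha_2=1/2$, and his conjecture reads $\alpha_n=1/n$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $n\ge2$.
\begin{itemize}
\item For every $\Om\in\K^n$, the functions
$$t\longmapsto r(\Om_t)^{\frac12n^{-2/3}}h(\Om_t)\qquad\text{and}\qquad t\longmapsto|\Om_t|^{\frac12n^{-5/3}}h(\Om_t)$$
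are strictly decreasing on $(-r(\Om),+\infty)$.
\item Both exponents are optimal up to a factor $80$. In particular,
$$\tfrac12\,n^{-5/3}\le\alpha_n\le40\,n^{-5/3}.$$
\end{itemize}
\end{theorem}

Some comments are in order.
\begin{itemize}
\item The Brunn--Minkowski inequality for $h$, used as in \cite[Proposition 4.5]{Ft}, gives $\alpha_n\ge n^{-2}$. We know of no better earlier bound for $n\ge3$. Theorem \ref{th:main} improves it for $n>8$, and shows that neither $n^{-2}$ nor $n^{-1}$ is the true order.
\item The new ingredient is the dimension-free inequality
\begin{equation}\label{eq:key}
\forall\,\Om\in\K^n,\qquad h(\Om_{2r(\Om)})\le h(\Om)-\frac1{4\,r(\Om)^2\,h(\Om)}.
\end{equation}
It is strong when $rh$ is small, whereas the Brunn--Minkowski inequality is strong when $rh$ is large. The two balance at $rh\approx n^{1/3}$.
\item We obtain \eqref{eq:key} by averaging the Cheeger set along one segment. The model for this is the decrease of Fisher information under convolution \cite{St}. The upper bound exploits the fact that high-dimensional balls almost saturate Cheeger's inequality, see \cite{Ft2}.
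\end{itemize}

Theorem \ref{th:main} refutes the conjecture for large $n$. A different argument shows that the plane is the only dimension in which it is true.

\begin{theorem}\label{th:counter}
Let $n\ge3$ and $\sigma\in(0,1)$. There is a centrally symmetric body of revolution $\Om\in\K^n$ such that $t\mapsto F(\Om_t)$ is strictly increasing on $[-\sigma r(\Om),0]$. Hence $\alpha_n<1/n$.
\end{theorem}

The body is a flat double cone with its tips cut off. The construction rests on the fact that, for $n\ge3$, the Cheeger set of a body circumscribed about a ball need not contain that ball.

\medskip
\textbf{Outline of the paper:} Section \ref{s:prelim} collects the tools, and Section \ref{s:proofs} proves Theorems \ref{th:main} and \ref{th:counter}. In Section \ref{s:discussion} we study the contact surface, measure how badly the conjecture fails, and show that it holds for large $t$. Section \ref{s:lambda} treats the first Dirichlet eigenvalue.

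\section{Notations and preliminaries}\label{s:prelim}

We write $B^m(\varrho)$ for the closed centered ball of radius $\varrho$ in $\R^m$, $\lambda_1$ for the first Dirichlet eigenvalue of the interior of a body, and $\kappa$ for the sum of the principal curvatures. The following facts are known.
\begin{itemize}
\item If $\sigma_\Om$ is the support function, then $\Om_t=\{x\ |\ \langle x,\nu\rangle\le\sigma_\Om(\nu)+t\ \ \forall\nu\in\Sp^{n-1}\}$. Consequently, for $a\ge0$, $\mu\in[0,1]$ and whenever the bodies are defined,
\begin{equation}\label{eq:par}
(\Om_t)_{-a}=\Om_{t-a},\qquad(\Om_t)_a\subset\Om_{t+a},\qquad(1-\mu)\Om_s\oplus\mu\Om_t\subset\Om_{(1-\mu)s+\mu t}.
\end{equation}
If $\Om$ is any intersection of half-spaces, $\Om_{-a}$ is obtained by moving each of them inward by $a$.
\item One has $r(\Om_t)=r(\Om)+t$ and $\frac d{dt}|\Om_t|=P(\Om_t)$, and by \cite{Ma}
\begin{equation}\label{eq:matheron}
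t\longmapsto|\Om_t|/r(\Om_t)^n\quad\text{is nonincreasing.}
\end{equation}
\item The Cheeger set $C^\Om$, which we take closed, is convex and $C^{1,1}$, and $\kappa\le h(\Om)$ almost everywhere on its boundary \cite{AC,ACC}.
\item One has $1\le r(\Om)h(\Om)\le n$, and Cheeger's inequality $h\le2\sqrt{\lambda_1}$ holds. By the coarea formula, $h(\Om)\int f\le|Df|(\R^n)$ for every nonnegative $f\in BV(\R^n)$ vanishing outside $\Om$.
\item For $J=h$ (\cite[Lemma 4.4]{Ft}, based on \cite{CCS}) and for $J=\sqrt{\lambda_1}$ (\cite{BL,Co}), the Brunn--Minkowski inequality holds on $\K^n$:
\begin{equation}\label{eq:BM}
J(\Om\oplus\Om')^{-1}\ge J(\Om)^{-1}+J(\Om')^{-1}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:concave}
Let $J\in\{h,\sqrt{\lambda_1}\}$ and $\Om\in\K^n$. The function $\varphi(t):=1/J(\Om_t)$ is concave on $(-r(\Om),+\infty)$. With $K:=\Om_t$, its right derivative satisfies
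$$\forall a>0,\qquad\varphi'_+(t)\ge\frac1a\left(\frac1{J(K_a)}-\frac1{J(K)}\right)\ge\frac1{J(B)}.$$
\end{lemma}
\begin{proof}
The functional $J$ is $(-1)$-homogeneous and decreasing under inclusion, so concavity follows from \eqref{eq:par} and \eqref{eq:BM}. Then $a\varphi'_+(t)\ge\varphi(t+a)-\varphi(t)$, and $K_a\subset\Om_{t+a}$ gives the first inequality. The second is \eqref{eq:BM} for $K$ and $aB$.
\end{proof}

\begin{lemma}\label{lem:bary}
Let $\mu$ be a probability measure on $\Om\in\K^n$. There are Euclidean coordinates $(y,z)\in\R^{n-1}\times\R$ in which $\Om\subset\{z\ge0\}$ and $\int z\,d\mu\le r(\Om)$.
\end{lemma}
\begin{proof}
The barycenter of $\mu$ belongs to $\Om$, so it is within distance $r(\Om)$ of a boundary point. Take for $\{z=0\}$ a supporting hyperplane at that point.
\end{proof}

All our examples are built from one family of bodies. For $d\ge2$ and $\theta\in(0,\pi/2)$, set
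$$U:=\{\nu\in\Sp^{d-1}\ |\ |\nu_d|\ge\cos\theta\},\qquad T=T(d,\theta):=\{x\in\R^d\ |\ \langle x,\nu\rangle\le1\ \ \forall\nu\in U\}.$$
This is a double cone circumscribed about $B$, whose tips are replaced by the two spherical caps forming $U$.

\begin{lemma}\label{lem:T}
The set $T$ is a centrally symmetric convex body of revolution with inradius $1$. Moreover:
\begin{itemize}
\item[(a)] $T_{-s}=(1-s)T$ for $s\in[0,1)$;
\item[(b)] $T$ coincides with $B$ in the cone over $U$, and $|x_d|<1$ on $T\setminus\{\pm e_d\}$;
\item[(c)] $\limsup_{\theta\to0}h(T)\le1$ and $\limsup_{\theta\to0}\lambda_1(T)\le\pi^2/4$.
\end{itemize}
\end{lemma}
\begin{proof}
The first assertion and (a) follow from the definition. If $x/|x|\in U$, testing with $\nu=x/|x|$ shows that $x\in T$ exactly when $|x|\le1$. If $x=(x',x_d)$ with $|x_d|\ge1$ and $x\ne\pm e_d$, then $\langle x,\nu\rangle>1$ for some $\nu$ near $\pm e_d$. This proves (b).

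Since $\langle x,\nu\rangle\le|x_d|+|x'|\sin\theta$ on $U$, the body $T$ contains $B^{d-1}(\varrho)\times[-a,a]$ whenever $a+\varrho\sin\theta\le1$. Thus
$$h(T)\le\frac1a+\frac{d-1}\varrho,\qquad\lambda_1(T)\le\frac{\pi^2}{4a^2}+\frac{\lambda_1(B^{d-1}(1))}{\varrho^2}.$$
Taking $\varrho=(\sin\theta)^{-1/2}$ and $a=1-(\sin\theta)^{1/2}$ gives (c).
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:main}}
There are three steps.

\medskip
\textbf{\textit{First step: proof of \eqref{eq:key}.}} Write $r=r(\Om)$, $h=h(\Om)$ and $C=C^\Om$. Choose coordinates by Lemma \ref{lem:bary}, applied to the uniform measure on $C$. Let $D\subset\R^{n-1}$ be the interior of the projection of $C$. Above $D$, the set $C$ lies between the graphs of a convex function $g_-\ge0$ and a concave function $g_+$. The chord length $\ell:=g_+-g_-$ satisfies
\begin{equation}\label{eq:moments}
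\int_D\ell=|C|,\qquad\int_D\ell^2\le\int_D(g_+^2-g_-^2)=2\int_Cz\le2r|C|.
\end{equation}
Put $a:=(-\nabla g_-,1)$, $b:=(\nabla g_+,-1)$ and $p:=|a|+|b|$. With $\Gamma:=\partial C\cap(\partial D\times\R)$, we have
$$P(C)=\H^{n-1}(\Gamma)+\int_Dp.$$

Our test function is
$$f(y,z):=\frac1{4r}\int_{-2r}^{2r}\mathbf 1_C(y,z-\tau)\,d\tau.$$
It vanishes outside $\Om_{2r}$, and $\int f=|C|$. The measure $Df$ is the corresponding average of translates of $D\mathbf 1_C$. The part of $D\mathbf 1_C$ carried by $\Gamma$ contributes total variation at most $\H^{n-1}(\Gamma)$. The two graphs together contribute the measure on $D\times\R$ with density
$$\frac1{4r}\Big(a(y)\mathbf 1_{\{|z-g_-(y)|\le2r\}}+b(y)\mathbf 1_{\{|z-g_+(y)|\le2r\}}\Big).$$
For fixed $y$, the two intervals in $z$ have length $4r$ and overlap in the proportion $w:=(1-\ell/(4r))_+$. As $a+b=(\nabla\ell,0)$, we get
\begin{equation}\label{eq:Df}
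|Df|(\R^n)\le\H^{n-1}(\Gamma)+\int_D\big((1-w)p+w|\nabla\ell|\big)=P(C)-\int_Dw\,(p-|\nabla\ell|).
\end{equation}

The triangle inequality for $a$ and $(\nabla g_+,1)$ gives $p^2\ge|\nabla\ell|^2+4$. Hence $p-|\nabla\ell|\ge4/(p+|\nabla\ell|)\ge2/p$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\int_Dw\,(p-|\nabla\ell|)\ge2\int_D\frac wp\ge\frac2{P(C)}\left(\int_D\sqrt w\right)^2.
\end{equation}
Next, $\sqrt{2(1-\xi)_+}\ge\xi(5-6\xi)$ for all $\xi\ge0$. This is obvious for $\xi\ge5/6$, and for $0\le\xi\le5/6$ it follows from
$$2(1-\xi)-\xi^2(5-6\xi)^2=(1-2\xi)^2\big(3-(3\xi-1)^2\big)\ge0.$$
Taking $\xi=\ell/(4r)$ and using \eqref{eq:moments}, we obtain
$$\int_D\sqrt w\ge\frac1{\sqrt2}\left(\frac{5|C|}{4r}-\frac{12r|C|}{16r^2}\right)=\frac{|C|}{2\sqrt2\,r}.$$
Inserting this in \eqref{eq:CS} and \eqref{eq:Df} yields
$$h(\Om_{2r})\le\frac{|Df|(\R^n)}{|C|}\le\frac{P(C)}{|C|}-\frac{|C|}{4r^2P(C)}=h-\frac1{4r^2h}.$$

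\medskip
\textbf{\textit{Second step: the monotonicity.}} Let $\varphi(t)=1/h(\Om_t)$. Fix $t$, and now write $K=\Om_t$, $r=r(K)$ and $h=h(K)$. By Lemma \ref{lem:concave} with $a=2r$, and by \eqref{eq:key} for $K$,
$$\varphi'_+(t)\ge\frac1n\qquad\text{and}\qquad\varphi'_+(t)\ge\frac{h-h(K_{2r})}{2r\,h\,h(K_{2r})}>\frac1{(2rh)^3}.$$
Raise these inequalities to the powers $2/3$ and $1/3$ and multiply them. With $\beta:=\frac12n^{-2/3}$, this gives
$$\frac{\varphi'_+(t)}{\varphi(t)}=h\,\varphi'_+(t)>\frac\beta{r(\Om)+t}.$$
The locally Lipschitz function $\beta\log(r(\Om)+t)-\log\varphi(t)$ therefore has a negative right derivative everywhere. So $r(\Om_t)^\beta h(\Om_t)$ is strictly decreasing. By \eqref{eq:matheron}, so is
\begin{equation}\label{eq:factor}
|\Om_t|^{\beta/n}h(\Om_t)=\left(\frac{|\Om_t|}{r(\Om_t)^n}\right)^{\beta/n}r(\Om_t)^\beta h(\Om_t).
\end{equation}

\medskip
\textbf{\textit{Third step: optimality.}} By \eqref{eq:factor}, any exponent admissible for the inradius is at most $n\alpha_n$. It thus suffices to prove $\alpha_n\le40n^{-5/3}$. For $n\le100$ this follows from $\alpha_n\le1/n$. For $n>100$, set
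$$m:=\lfloor n/2\rfloor,\qquad k:=n-m,\qquad\varrho:=\tfrac14m^{2/3}.$$
Since $8\pi^2<80$, Lemma \ref{lem:T}(c) provides $T=T(k,\theta)$ with $16\lambda_1(T)+4\pi^2\le80$. Consider
$$\Om:=T\times B^m(\varrho+\tfrac32),\qquad\text{so that}\qquad\Om_{-1/2}=\tfrac12T\times B^m(\varrho+1),\qquad|\Om|\ge2^k|\Om_{-1/2}|.$$

The field $(x,y)\mapsto(0,y)/(\varrho+\frac32)$ has norm at most $1$ on $\Om$, so the divergence theorem gives
\begin{equation}\label{eq:div}
h(\Om)\ge\frac m{\varrho+3/2}.
\end{equation}
In the other direction, use the test function $|y|^{-(m-1)/2}\sin(\pi(|y|-\varrho))$ on the shell $\varrho<|y|<\varrho+1$. Its Rayleigh quotient is $\pi^2$ plus a weighted average of $(m-1)(m-3)/(4|y|^2)$. Hence
$$4\lambda_1(\Om_{-1/2})=16\lambda_1(T)+4\lambda_1(B^m(\varrho+1))\le80+\frac{m^2}{\varrho^2}.$$
By Cheeger's inequality, for both $J=h$ and $J=\sqrt{\lambda_1}$,
\begin{equation}\label{eq:ratio}
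\frac{J(\Om_{-1/2})}{J(\Om)}\le\frac{2\sqrt{\lambda_1(\Om_{-1/2})}}{h(\Om)}\le\left(1+\frac3{2\varrho}\right)\sqrt{1+\frac{80\varrho^2}{m^2}}\le\exp\left(\tfrac{17}2\,m^{-2/3}\right).
\end{equation}

If $|\Om_t|^\alpha J(\Om_t)$ is nonincreasing, the left side of \eqref{eq:ratio} is at least $2^{k\alpha}$. Moreover $km^{2/3}=k^{1/3}(km)^{2/3}\ge(n/2)^{5/3}(1-n^{-2})^{2/3}$. We conclude that
$$\alpha\le\frac{17}{2\log2}\cdot\frac1{km^{2/3}}\le\frac{17\cdot2^{2/3}}{\log2}\,(1-n^{-2})^{-2/3}\,n^{-5/3}<40\,n^{-5/3}.$$
This proves Theorem \ref{th:main}.\qed

\subsection{Proof of Theorem \ref{th:counter}}
By Lemma \ref{lem:T}(c), we can fix $T=T(n,\theta)$ with $h(T)<2\le n-1$. This is the only use of $n\ge3$. Let $C:=C^T$.

\medskip
\textbf{\textit{First step: $C$ does not contain $\pm e_n$.}} Suppose that $e_n\in C$. Near $e_n$, the boundary of $C$ is a graph $x_n=1-g(y)$, where $g$ is convex and $C^{1,1}$, $g(0)=0$ and $\nabla g(0)=0$. By Lemma \ref{lem:T}(b) this graph lies in $B$, so $g(y)\ge|y|^2/2$. The curvature bound on $\partial C$ reads
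$$\operatorname{div}\frac{\nabla g}{\sqrt{1+|\nabla g|^2}}\le h(T)\qquad\text{a.e.}$$
Integrate it over $B^{n-1}(s)$, and let $\bar g(s)$ be the mean of $g$ on $\{|y|=s\}$. On this sphere the radial derivative of $g$ is nonnegative and $|\nabla g|=O(s)$. Therefore $\bar g'(s)\le(1+o(1))\,h(T)s/(n-1)$ as $s\to0$, and
$$\frac{s^2}2\le\bar g(s)\le(1+o(1))\,\frac{h(T)}{n-1}\cdot\frac{s^2}2.$$
This contradicts $h(T)<n-1$. The point $-e_n$ is excluded in the same way.

\medskip
\textbf{\textit{Second step: truncation.}} For $\delta\in(0,1)$, let $S(\delta):=T\cap\{|x_n|\le1-\delta\}$. By the first step, Lemma \ref{lem:T}(b) and compactness, $C\subset S(\eta)$ for some $\eta\in(0,1)$. Thus $h(S(\delta))=h(T)$ for all $\delta\le\eta$.

Put $\eps:=(1-\sigma)\eta$ and $\Om:=S(\eps)$, so that $\sigma<r(\Om)=1-\eps<1$. For $t\in[-\sigma,0]$,
$$\Om_t=(1+t)T\cap\{|x_n|\le1-\eps+t\}=(1+t)\,S\Big(\frac\eps{1+t}\Big),\qquad\frac\eps{1+t}\le\eta.$$
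Since $F$ is scale invariant,
\begin{equation}\label{eq:F}
F(\Om_t)=h(T)\,\Big|S\Big(\frac\eps{1+t}\Big)\Big|^{1/n}.
\end{equation}
The right side is strictly increasing in $t$. So $1/n\notin[0,\alpha_n]$, and the proof is complete.\qed

\begin{remark}
The function \eqref{eq:F} has a positive left derivative at $0$, and $t\mapsto F(\Om_t)$ is differentiable at $0$ by \cite[Theorem 1.3]{Ft}. Hence $F(\Om_t)>F(\Om)$ for small $t>0$, so the conjecture fails for outer parallel bodies too. Also, the monotonicity of the volume-normalized isoperimetric profile implies that of $F$. Therefore \cite[Theorem 3.3]{FFS} does not extend to any dimension $n\ge3$.
\end{remark}

\section{Discussion and applications}\label{s:discussion}

\subsection{The contact surface of the Cheeger set}
Conjecture 1 of \cite{Ft} also predicts inequality \eqref{eq:contact} below with the constant $1/n$. The next result shows that this is false for $n\ge3$, and that the best constant has order $n^{-5/3}$.

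\begin{proposition}\label{prop:contact}
For every $\Om\in\K^n$,
\begin{equation}\label{eq:contact}
\frac{\H^{n-1}(\partial C^\Om\cap\partial\Om)}{\H^{n-1}(\partial\Om)}\ge\alpha_n\,\frac{|C^\Om|}{|\Om|}.
\end{equation}
The constant $\alpha_n$ cannot be increased, even among polytopes.
\end{proposition}
\begin{proof}
Let $\Sigma:=\partial C^\Om\cap\partial\Om$. By \cite[Theorem 1.3]{Ft}, $t\mapsto h(\Om_t)$ is differentiable at $0$ with derivative $|C^\Om|^{-1}\int_\Sigma(\kappa-h(\Om))\,d\H^{n-1}$, where $\kappa$ refers to $\partial C^\Om$. Thus
\begin{equation}\label{eq:logder}
\frac d{dt}\Big|_{t=0}\log\big(|\Om_t|^\alpha h(\Om_t)\big)=\alpha\frac{P(\Om)}{|\Om|}-\frac{\H^{n-1}(\Sigma)}{|C^\Om|}+\frac1{P(C^\Om)}\int_\Sigma\kappa\,d\H^{n-1}.
\end{equation}
For $\alpha=\alpha_n$ the left side is nonpositive, and $\kappa\ge0$. This gives \eqref{eq:contact}, by the argument used in the plane in \cite[Proposition 4.2]{Ft}.

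Conversely, assume that \eqref{eq:contact} holds for all polytopes with some constant $\alpha$. For a polytope, the normal to $\partial C^\Om$ is Lipschitz and takes finitely many values on $\Sigma$. Hence $\kappa=0$ a.e.\ on $\Sigma$, and \eqref{eq:logder} is nonpositive. Inner parallel bodies of a polytope $\Pi$ are polytopes. By \eqref{eq:par}, the locally Lipschitz function $|\Pi_t|^\alpha h(\Pi_t)$ then has a nonpositive left derivative at each $t\in(-r(\Pi),0]$, so it is nonincreasing there.

Given $K\in\K^n$ and $a\in[0,r(K))$, choose polytopes with $K\subset\Pi^j\subset K_{1/j}$. Then $K_{-a}\subset(\Pi^j)_{-a}\subset K_{-a+1/j}$, and letting $j\to\infty$ gives
$$|K|^\alpha h(K)\le|K_{-a}|^\alpha h(K_{-a}).$$
Taking $K=\Om_t$ and using \eqref{eq:par}, we obtain $\alpha\le\alpha_n$.
\end{proof}

\subsection{How much the scale-invariant functional can increase}
The functional $F$ is not even monotone up to a constant independent of the dimension.

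\begin{proposition}
For all $\Om\in\K^n$ and $-r(\Om)<s<t$, we have $F(\Om_t)\le nF(\Om_s)$. For $n\ge10$, there are $\Om\in\K^n$ and $s<0$ such that
$$F(\Om)\ge\frac n{45\log n}\,F(\Om_s).$$
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:matheron} and $1\le rh\le n$. For the second, let $m:=\lceil n/\log n\rceil$ and $k:=n-m\ge2$, and choose $T=T(k,\theta)$ with $h(T)\le2$. Set $\Om:=T\times B^m(2)$ and $s:=\frac1m-1$. Then $\Om_s=\frac1mT\times B^m(1+\frac1m)$, so $|\Om|\ge m^k|\Om_s|$.

As in \eqref{eq:div}, $h(\Om)\ge m/2$. Testing with the product of the Cheeger sets of the two factors gives $h(\Om_s)\le3m$. Since $\frac mn\log m\le2$, we find
$$\frac{F(\Om)}{F(\Om_s)}\ge\frac{m^{1-m/n}}6\ge\frac m{6e^2}\ge\frac n{45\log n}.\qedhere$$
\end{proof}

\subsection{Large outer parallel bodies}
The conjectured monotonicity does hold once $\Om_t$ is its own Cheeger set. In the plane, the fact that this happens in finite time appears in \cite{FFS}.

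\begin{proposition}
If $\Om\in\K^n$ lies in a ball of radius $R$, then $t\mapsto F(\Om_t)$ is nonincreasing on $[(n-1)R,+\infty)$.
\end{proposition}
\begin{proof}
For such $t$, the body $\Om_t$ is $C^{1,1}$, and its mean curvature satisfies
$$\kappa\le\frac{n-1}t\le\frac n{R+t}\le h(\Om_t)\le\frac{P(\Om_t)}{|\Om_t|}.$$
By \cite{ACC}, a $C^{1,1}$ convex body with $\kappa\le P/|\cdot|$ almost everywhere is its own Cheeger set. For $\varphi=1/h(\Om_t)$, Lemma \ref{lem:concave} then gives
$$\frac{\varphi'_+}\varphi\ge\frac{h(\Om_t)}n=\frac{P(\Om_t)}{n|\Om_t|}=\frac d{dt}\log|\Om_t|^{1/n}.\qedhere$$
\end{proof}

\section{About the first Dirichlet eigenvalue}\label{s:lambda}

Let $\gamma_n\le1/n$ be the largest exponent such that $t\mapsto|\Om_t|^{\gamma_n}\sqrt{\lambda_1(\Om_t)}$ is nonincreasing for all $\Om\in\K^n$. Conjecture 2 of \cite{Ft} states that $\gamma_n=1/n$. This fails even in the plane.

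\begin{theorem}
For every $n\ge2$, we have $\frac13n^{-5/3}\le\gamma_n\le40\,n^{-5/3}$ and $\gamma_n<1/n$.
\end{theorem}
\begin{proof}
The bound $\gamma_n\le40n^{-5/3}$ was obtained in the third step of the proof of Theorem \ref{th:main}, where $J=\sqrt{\lambda_1}$ was allowed.

\medskip
\textbf{\textit{The lower bound.}} Let $u$ be the positive, $L^2$-normalized first eigenfunction of $\Om$, extended by zero, and let $r=r(\Om)$. Apply Lemma \ref{lem:bary} to $u^2dx$. For $v\in C_c^\infty(\{z>0\})$, integration by parts gives the classical identity
$$\int\Big(\partial_zv-\frac vz+\frac vr\Big)^2=\int(\partial_zv)^2-\frac2r\int\frac{v^2}z+\frac1{r^2}\int v^2.$$
By density and Fatou's lemma, the right side is nonnegative for $v=u$. Jensen's inequality gives $\int u^2/z\ge1/r$. Hence $\int(\partial_zu)^2\ge1/r^2$.

Let $\psi(\tau):=(\pi r)^{-1/2}\cos(\tau/(2r))$ for $|\tau|\le\pi r$, and $\psi:=0$ elsewhere. Set $v:=(u^2*\psi^2)^{1/2}$, with convolution in the variable $z$. By the Cauchy--Schwarz inequality,
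$$|\nabla_yv|^2\le|\nabla_yu|^2*\psi^2,\qquad(\partial_zv)^2\le u^2*(\psi')^2.$$
The function $v$ is normalized and vanishes outside $\Om_{\pi r}$. Therefore
$$\lambda_1(\Om_{\pi r})\le\int|\nabla_yu|^2+\frac1{4r^2}\le\lambda_1(\Om)-\frac3{4r^2}.$$

Now apply this to $K=\Om_t$, writing $r=r(K)$ and $J=\sqrt{\lambda_1(K)}$. Comparison with an inscribed cube gives $\sqrt{\lambda_1(B)}\le\pi n/2$. For $\varphi(t)=\lambda_1(\Om_t)^{-1/2}$, Lemma \ref{lem:concave} with $a=\pi r$ yields
$$\varphi'_+\ge\frac2{\pi n}\qquad\text{and}\qquad\varphi'_+\ge\frac3{8\pi r^3J^3}.$$
Taking the powers $2/3$ and $1/3$, we get $r\varphi'_+/\varphi\ge\pi^{-1}(3/2)^{1/3}n^{-2/3}>\frac13n^{-2/3}$. We conclude as in \eqref{eq:factor}.

\medskip
\textbf{\textit{The strict inequality.}} Suppose that $\gamma_n=1/n$. Let $T=T(n,\pi/4)$, with positive normalized first eigenfunction $u$. For a smooth function $\phi$ on $\Sp^{n-1}$ supported in the interior of $U$, and small $|\eps|$, define
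$$T^\eps:=\{x\ |\ \langle x,\nu\rangle\le1+\eps\phi(\nu)\ \ \forall\nu\in U\},\qquad G(\eps):=\log\big(|T^\eps|^{2/n}\lambda_1(T^\eps)\big).$$
The function $1+\eps\phi$ is the support function of a smooth convex body. The points of $\partial T$ outside the open caps saturate only constraints with $\nu\in\partial U$, and by compactness they satisfy those with $\nu\in\operatorname{supp}\phi$ with a uniform margin. Thus $\partial T^\eps$ is obtained from $\partial T$ by moving each $\nu\in U$ to $\nu+\eps(\phi(\nu)\nu+\nabla_{\Sp}\phi(\nu))$ and fixing all other points. This deformation is supported in a smooth part of the boundary, so Hadamard's formula \cite[Chapter 5]{HP} gives
$$G'(0)=\int_U\phi\left(\frac2{n|T|}-\frac{|\nabla u|^2}{\lambda_1(T)}\right)d\H^{n-1}.$$

On the other hand, $(T^\eps)_{-1/2}=\frac12T^{2\eps}$. Our assumption then implies $G(\eps)\le G(2\eps)$ for both signs of $\eps$, which forces $G'(0)=0$. As $\phi$ is arbitrary, the normal derivative of $u$ is constant on the open caps.

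Each function $x_i\partial_ju-x_j\partial_iu$ therefore solves $-\Delta w=\lambda_1(T)w$ with zero Cauchy data on these caps. By Holmgren's theorem and analyticity, it vanishes in the interior of $T$. So $u$ is radial in $B$, and by continuity it vanishes on all of $\partial B$. But $e_1\in\partial B$ is an interior point of $T$, where $u>0$. This is a contradiction.
\end{proof}

\section{Conclusion}
The monotonicity of the Cheeger constant along parallel bodies holds in every dimension, with a volume exponent of exact order $n^{-5/3}$. The scale-invariant exponent $1/n$ is admissible only in the plane, and for the first Dirichlet eigenvalue it is admissible for no $n\ge2$. We have not determined the exact value of $\alpha_n$ for any $n\ge3$, nor whether $n^{5/3}\alpha_n$ converges.

\end{document}
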